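# Forcing Sequences and Global Convergence of the Damped Inexact PSB Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Steihaug's damped inexact quasi-Newton method combines truncated conjugate gradient iterations, backtracking and a least change secant update. For three times continuously differentiable functions with bounded level sets it is known to give $\liminf\|g_k\|=0$. For the Powell symmetric Broyden (PSB) update we determine the prescribed forcing sequences in $[0,1)$ for which this can be improved, in all dimensions, to $g_k\to0$. They are the sequences that exceed a positive constant on a set of indices with bounded gaps. For every other sequence, including every sequence that tends to zero, we construct a $C^\infty$ function of four variables on which the method has a nonstationary limit point. The run starts from the identity matrix and takes only unit steps. The results hold for any curvature tolerance in $(0,1)$ and any Armijo constant in $(0,1/2)$.

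## 1. Introduction

We consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ under the following hypothesis.

**(H)** $f$ is three times continuously differentiable and its level sets $\{x:f(x)\le f(x_0)\}$ are bounded.

Write $g_k=\nabla f(x_k)$. With the PSB update [13], the damped inexact quasi-Newton method of Steihaug [17] reads as follows.

> Given $x_0$, a symmetric $B_0$, constants $0<\varepsilon<1$ and $0<\alpha<1/2$, and forcing terms $0\le\nu_k<1$.
>
> FOR $k=0,1,\dots$ DO
>
> 1. Compute $p_k$ by conjugate gradient iterations on $B_kp=-g_k$. Stop when the residual is at most $\nu_k\|g_k\|$, or when a direction has Rayleigh quotient at most $\varepsilon$.
> 2. Backtrack until $f(x_k+\lambda_kp_k)\le f(x_k)+\alpha\lambda_kg_k^Tp_k$. Put $s_k=\lambda_kp_k$ and $x_{k+1}=x_k+s_k$.
> 3. Let $B_{k+1}$ be the symmetric matrix nearest to $B_k$ in the Frobenius norm such that
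> $$B_{k+1}s_k=g_{k+1}-g_k.\tag{1.1}$$

The first trial steplength lies between a fixed positive constant and 1, and equals 1 if $k=0$ or $\lambda_{k-1}=1$. A rejected steplength is multiplied by a factor from a fixed compact subinterval of $(0,1)$. We consider only runs in which $g_k\ne0$ for all $k$.

Under (H), Corollary 5.1 of [17] gives
$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.2}$$
for all choices of the forcing terms. If finite difference Hessians replace the secant update, the same corollary gives $g_k\to0$, which is the definition of global convergence used there. The weaker conclusion (1.2) comes from bounding $\|B_k\|$ by the length of the path, as in Powell's trust region analysis [14]. We show that the forcing terms decide whether the gap can be closed.

**Theorem 1.1:** Let $0<\varepsilon<1$, $0<\alpha<1/2$ and a sequence $\{\nu_k\}\subset[0,1)$ be given. Consider the condition
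$$\liminf_{k\to\infty}\ \max\{\nu_k,\dots,\nu_{k+M}\}>0\quad\text{for some integer }M\ge0.\tag{1.3}$$

(a) If (1.3) holds, then $g_k\to0$ for every $n$, every $f$ satisfying (H), and all $x_0$ and symmetric $B_0$.

(b) If (1.3) fails, there are $f\in C^\infty(\mathbb R^4)$ with bounded level sets and a point $x_0$ such that, with $B_0=I$,
$$\lambda_k=1\text{ for all }k,\qquad \sup_k\|B_k\|=\infty,\qquad\limsup_{k\to\infty}\|g_k\|>0.$$

Thus more accurate inner iterations can destroy global convergence. In particular, no sequence fixed in advance satisfies both (1.3) and the usual condition $\nu_k\to0$ for superlinear convergence [3, 17].

Nonconvergence examples for BFGS on nonconvex functions were given by Dai [2], Mascarenhas [11] and Diao [5]. Liu, Wang, Wen, Yuan and Zhang [10] gave one for DFP on a strongly convex function with a Hölder continuous Hessian. In these examples even (1.2) fails. Yuan [18] separated $\liminf$ from $\lim$ for trust region methods that accept any decrease of $f$, whereas our steps give sufficient decrease. Unbounded matrices occur in the slow convergence examples of [9, 16], but they are prescribed there. Here the update must produce them from the gradients of one smooth function on a bounded set.

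In our example the iterates zigzag along an almost level valley. The zigzag is the two-cycle of the optimum gradient methods studied by Akaike [1] and Forsythe [6], for a singular matrix. Passing through a double spiral makes one eigenvalue of $B_k$ as large as we wish. The iterates can then cross a region where the gradient is large while staying near a level set. Powell [15] observed a similar effect of a large initial eigenvalue. These phases are repeated infinitely often.

In Section 2 we study the inner iterations and prove part (a). Section 3 describes the zigzag, and Section 4 shows how to steer it. Part (b) is proved in Section 5. Section 6 applies the results to forcing terms that depend on the gradient. One technical proof is given in the Appendix.

## 2. Inner Iterations

We drop the outer index. The routine is that of [4, 17].

> Put $p^0=0$ and $d^0=r^0=-g$.
>
> FOR $i=0,1,\dots$ DO
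>
> 1. If $(d^i)^TBd^i\le\varepsilon\|d^i\|^2$, return $p^i$, or $-g$ when $i=0$.
> 2. Put $\tau_i=\|r^i\|^2/(d^i)^TBd^i$, $\ p^{i+1}=p^i+\tau_id^i$ and $r^{i+1}=r^i-\tau_iBd^i$.
> 3. If $\|r^{i+1}\|\le\nu\|g\|$, return $p^{i+1}$.
> 4. Put $d^{i+1}=r^{i+1}+(\|r^{i+1}\|/\|r^i\|)^2d^i$.

**Lemma 2.1:** Let $p$ be the returned vector, $D=-g^Tp/\|p\|$ and $\varepsilon_0=\min\{1,\varepsilon/n\}$. For every unit vector $e$,
$$D\ge\varepsilon_0\|p\|,\qquad D\ge\nu\|g\|/\sqrt n,\qquad D\ge|g^Te|-\|Be\|\,\|p\|.\tag{2.1}$$

**Proof:** The inequalities are clear if $p=-g$. Otherwise $p=\sum_{i<l}\tau_id^i$ with $l\le n$ and $\tau_i>0$. The residuals are orthogonal, the directions are conjugate, and $d^i=\|r^i\|^2\sum_{j\le i}r^j/\|r^j\|^2$ [8]. Hence
$$-g^Tp=p^TBp\ge\varepsilon\sum_{i<l}\|\tau_id^i\|^2\ge(\varepsilon/n)\|p\|^2 .$$

Put $W=\sum_{j<l}\|r^j\|^{-2}$. The formula for $d^i$ gives $-g^Td^i\ge W^{-1/2}\|d^i\|$ for $i<l$, so $D\ge W^{-1/2}$. Since $\|r^j\|\ge\nu\|g\|$ for $j<l$, the second inequality follows.

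The directions have positive inner products with each other, so $\|p^j\|\le\|p\|$. Therefore $|e^Tr^j|\ge a:=|g^Te|-\|Be\|\|p\|$. If $a>0$, Bessel's inequality gives $1\ge a^2W$, and so $D\ge a$. Q.E.D.

Together with (1.1), the last inequality shows that the slope $D$ cannot fall much over a short distance. This gives a result that does not depend on the particular secant update.

**Theorem 2.2:** Let $f$ satisfy (H). Let the $B_k$ be any symmetric matrices satisfying (1.1), and let the $\nu_k\in[0,1)$ be chosen in any way. If (1.2) holds, then
$$\nu_k\|g_k\|\to0\qquad\text{and}\qquad g_{k+1}-g_k\to0.$$

**Proof:** By (2.1), $\|p_k\|\le\|g_k\|/\varepsilon_0$. All trial points therefore lie in a fixed ball, on which $\nabla f$ has a Lipschitz constant $L$. Every steplength below $2(1-\alpha)\varepsilon_0/L$ is acceptable, so $\lambda_k\ge\underline\lambda>0$ and
$$f(x_k)-f(x_{k+1})\ge\alpha\underline\lambda D_k\|p_k\|\ge\alpha\underline\lambda\varepsilon_0\|p_k\|^2.$$
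Thus $\sum D_k\|p_k\|<\infty$ and $p_k\to0$. This proves the second assertion.

Apply (2.1) at iteration $k+1$ with $e=s_k/\|s_k\|$. Since $\|B_{k+1}e\|\le L$, we obtain $D_k-E\le L\|p_k\|$, where $E=D_{k+1}+L\|p_{k+1}\|$. Hence
$$D_k^2-D_{k+1}^2\le2D_k(D_k-E)+E^2-D_{k+1}^2\le2LD_k\|p_k\|+(2L+L^2/\varepsilon_0)D_{k+1}\|p_{k+1}\|.$$
Summing gives $D_k^2\le D_j^2+C\sum_{i\ge k}D_i\|p_i\|$ for all $j>k$. By (1.2), $\liminf D_j=0$. So $D_k\to0$, and the second inequality in (2.1) completes the proof. Q.E.D.

**Proof of Theorem 1.1(a):** There is $\theta>0$ such that every large $k$ is within $M$ of an index $j$ with $\nu_j\ge\theta$. By (1.2) and Theorem 2.2, both $g_j$ and $g_j-g_k$ tend to zero as $k\to\infty$. Q.E.D.

## 3. Steady States

For part (b) we first construct the *states* $(x_k,g_k,B_k)$ and then fit a function to them. The exit $p=-g$ will never occur, so multiplying $f$, $B_k$ and $\varepsilon$ by one constant does not change the steps. We may therefore assume that
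$$\varepsilon=1/4,\qquad B_0=\beta_0I,\qquad\beta_0>1/4.$$

Let $B$ have eigenvalues $\mu_0<\mu_1<\mu_2<\mu_3=1/\eta$ and orthonormal eigenvectors $q_0,\dots,q_3$. Put $\pi_i=\prod_{j\ne i}|\mu_i-\mu_j|$ and $\gamma_i=(\pi_0/\pi_i)^{1/2}$, and write
$$g=-c\sum_{i=0}^3\gamma_i\zeta_iq_i,\qquad c>0,\quad\zeta_0=1.$$
We call the state *regular* if $(\mu_0,\mu_1,\mu_2,\eta,\zeta_1,\zeta_2,\zeta_3)$ lies in a small fixed neighborhood of the *base point* $(0,1,5,0,1,1,1)$. The functions $\gamma_1$, $\gamma_2$ and $\gamma_3/\eta$ are smooth there, including at $\eta=0$. Their base values are $\sqrt5/2$, $1/2$ and $\sqrt5$.

Define
$$\kappa^{-1}=\sum_i\zeta_i^{-2}\pi_i^{-1}\prod_{j\ne i}\mu_j,\qquad\sigma=(1-\kappa)/\mu_0.$$
Since $\kappa=1$ when $\mu_0=0$, the function $\sigma$ is smooth too. Its base value is $5/2$.

**Lemma 3.1:** At a regular state, for every $\nu<1$, the inner iterations return
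$$p=c\sigma q_0+c\sum_{i=1}^3\frac{\gamma_i}{\mu_i}\Big(\zeta_i-\frac{(-1)^i\kappa}{\zeta_i}\Big)q_i,\qquad r:=g+Bp=-c\kappa\sum_{i=0}^3\frac{(-1)^i\gamma_i}{\zeta_i}q_i.\tag{3.1}$$
Moreover $r^Tp=0$ and $-g^Tp\ge\|p\|^2/3$. The same holds if the condition on $\zeta_3$ is relaxed to $|\zeta_3|\ge1/2$, provided that $\nu\|g\|<c/2$.

**Proof:** Let $P$ be the cubic with $P(\mu_i)=(-1)^i\kappa\zeta_i^{-2}$. Lagrange's formula gives $P(0)=1$. Thus $r=P(B)g$, and $p$ lies in $\mathcal K=\operatorname{span}\{g,Bg,B^2g\}$. Third divided differences of quadratics vanish, so $\sum_i(-1)^i\mu_i^j/\pi_i=0$ for $j\le2$. Hence $\mathcal K=r^\perp$.

For $d\perp r$ we have $(q_0^Td)^2\le(1-(q_0^Tr)^2/\|r\|^2)\|d\|^2$. It follows that
$$d^TBd\ge\Big(\mu_1\frac{(q_0^Tr)^2}{\|r\|^2}-|\mu_0|\Big)\|d\|^2\ge\frac13\|d\|^2,\tag{3.2}$$
because the bracket is close to $2/5$, uniformly for $|\zeta_3|\ge1/2$. So $d^0,d^1,d^2$ pass the curvature test, $p=p^3$, and $-g^Tp=p^TBp\ge\|p\|^2/3$.

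The direction $d^3$ is conjugate to $\mathcal K$. It is therefore parallel to $(q_0^Tr)q_0+\mu_0\sum_{i\ge1}\mu_i^{-1}(q_i^Tr)q_i$, whose Rayleigh quotient is $O(\mu_0)$. Hence the routine does not go beyond $p^3$.

It remains to exclude a stop at $p^1$ or $p^2$. By (3.2), the zeros of their residual polynomials, which are Ritz values, are at least $1/3$. These polynomials are therefore close to 1 at $\mu_0$, and $\|r^1\|,\|r^2\|\ge c/2$. This settles the relaxed case.

For regular states take $c=1$ and let the parameters tend to the base point. Then $\tau_0\to1$, and $r^1\to(1,0,-2,-\sqrt5)$ in the basis $q_i$. The vector $d^1$ stays bounded and its last component tends to $-\sqrt5$, so $\tau_1\to0$. The first three components of $r^2$ thus tend to $(1,0,-2)$. Since $\|g\|^2\to5/2<5$, both residuals are longer than $g$ near the base point. Q.E.D.

Put $\hat p=p/c$. A *move* with *control* $z\in\mathbb R^4$ is the transition
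$$x_+=x+p,\qquad B_+=B+z\hat p^T+\hat pz^T,\qquad g_+=g+B_+p.\tag{3.3}$$
The correction $B_+-B$ is orthogonal to every symmetric matrix that annihilates $p$. So $B_+$ is the PSB update. Also
$$g_+^Tp=p^T(B_+-B)p.\tag{3.4}$$
A *run* is a finite sequence of moves. At a regular state the control $z=0$ leaves $B$ unchanged and has the effect
$$c_+=(1-\sigma\mu_0)c,\qquad q_i^+=(-1)^iq_i,\qquad\zeta_i^+=1/\zeta_i.\tag{3.5}$$
A regular state is *steady* if $\mu_0=0$ and all $\zeta_i=1$.

**Lemma 3.2:** Write $z=z_0q_0+z_1q_1+z_2q_2+\eta z_3q_3$.

(i) For small $z_i$, the new parameters and eigenvectors, and the ratios $c_+/c$ and $\eta_+/\eta$, are smooth functions of the $z_i$ and of the old parameters and eigenvectors, including at $\eta=0$.

(ii) From a regular state, one move with $z_i=O(|\mu_0|+\sum_j|\zeta_j-1|)$ leads to a steady state. We call this move a *reset*.

**Proof:** The matrix $\eta B_+$ is smooth and equals $q_3q_3^T$ at $\eta=0$. So its simple eigenvalue $\eta\mu_3^+$ and the eigenvector $q_3^+$ are smooth. The quantities $\eta B_+-\eta\mu_3^+q_3^+(q_3^+)^T$ and $(q_3^+)^Tg_+/c$ are smooth and vanish at $\eta=0$. They remain smooth after division by $\eta$. The first quotient has the simple eigenvalues $\mu_0^+,\mu_1^+,\mu_2^+$ on $(q_3^+)^\perp$. This proves (i).

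For (ii) take $c=1$. At the base point, $p=(5/2,\sqrt5,0,0)$ and $r=(-1,\sqrt5/2,-1/2,0)$, with $r_3/\eta\to\sqrt5$. To first order, a correction $\Delta=B_+-B$ changes $\mu_i$ by $\Delta_{ii}$. It changes the component of $g_+$ along the $i$th eigenvector by
$$(\Delta p)_i+\sum_{j\ne i}r_j\Delta_{ij}/(\mu_i-\mu_j).$$
For $\mu_0=\eta=0$ we have $\gamma_1^2=\mu_2/(\mu_2-\mu_1)$ and $\gamma_2^2=\mu_1/(\mu_2-\mu_1)$. These formulas give
$$\frac{\partial(\mu_0^+,\zeta_1^+,\zeta_2^+,\zeta_3^+)}{\partial(z_0,z_1,z_2,z_3)}=\begin{pmatrix}5&0&0&0\\ *&13\sqrt5/2&1/2&0\\ *&0&-45/2&0\\ *&*&*&9\sqrt5/4\end{pmatrix}.$$
This matrix is nonsingular, so (ii) follows from (3.5) and the implicit function theorem. Q.E.D.

Let $S$ be a steady state. Define $\beta>0$ and a unit vector $v$ by $\beta v=\gamma_1q_1/\mu_1+\gamma_3q_3/\mu_3$. Complete $v$ to an orthonormal basis $v,u$ of $\operatorname{span}\{q_1,q_3\}$, oriented like $q_1,q_3$. In this basis the restriction of $B$ is
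$$C=\begin{pmatrix}a&b\\b&m\end{pmatrix}.$$
The angle between $q_1$ and $v$ has tangent $\mu_1\gamma_3\eta/\gamma_1=\eta^2\mu_1^{3/2}(\mu_2-\mu_1)^{1/2}+O(\eta^3)$. Hence $a=\mu_1+O(\eta^3)$ and $1/m=\eta+O(\eta^2)$, and we may use $(a,\mu_2,1/m)$ as smooth parameters. We also obtain
$$b=K(a,\mu_2,1/m)/m,\qquad K(a,\mu_2,0)=a^{3/2}(\mu_2-a)^{1/2},\tag{3.6}$$
with $K$ smooth. At the base point $K=2$ and $\partial K/\partial a=11/4$.

The *center* of $S$ is $x+c\beta v$. The *coordinates of $S$* are $(w,\xi)\in\mathbb R^2\times\mathbb R^2$, with origin at the center and axes $q_0,q_2,v,u$. Put
$$A_S=\begin{pmatrix}a&b\\b&a\end{pmatrix},\qquad F_S(w,\xi)=\tfrac12\xi^TA_S\xi-c(w_1+\gamma_2w_2).$$
The run from $S$ with zero controls, which we call the *steady run*, is
$$x_k=(kc\sigma,\,0,\,(-1)^{k+1}c\beta,\,0),\qquad g_k=\nabla F_S(x_k).$$
Note that the Hessian of $F_S$ stays bounded as $m\to\infty$.

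## 4. Steering the Iterates

Throughout this section $(a,\mu_2)$ lies in a small fixed disc about $(1,5)$, and all estimates are uniform on that disc.

A *course* consists of a constant $\mu_2$, a smooth embedded regular curve $w(t)$ in $\mathbb R^2$, smooth functions $\phi(t),a(t),m(t)$ on the same compact interval, and a smooth field $A(w)$ of symmetric $2\times2$ matrices. With $v=(\cos\phi,\sin\phi)$, $u=(-\sin\phi,\cos\phi)$ and $b$ given by (3.6), we require
$$\dot m=-2b\dot\phi,\qquad A(w(t))v=av+bu.\tag{4.1}$$
For $h>0$ let $S_h(t)$ be the steady state with these $a,\mu_2,m,v,u$, with center $(w(t),0)$, with $q_0,q_2$ the unit tangent and left normal of the curve, and with $c=h\|\dot w\|/\sigma$.

We also require standard ends. For some $\rho>0$, the discs of radius $4\rho$ about the endpoints are disjoint, and each meets the curve only in a straight end segment. On that segment $\dot w,\phi,a,m$ are constant. On that disc $A$ equals the matrix $A_S$ of the end state.

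**Lemma 4.1:** Let a course on $[0,T]$ and an integer $j\ge3$ be given. For small $h$ there are a run from $S=S_h(0)$ to a steady state $S'$ and a function $f\in C^\infty(\mathbb R^4)$ with the following properties.

(i) The run has $T/h+O(1)$ moves. Its states are regular, its controls are $O(h)$, and its points are within $O(h)$ of the curve.

(ii) The center, the axes, and the values $a,\mu_2,\log c,\log m$ of $S'$ are within $O(h)$ of those of $S_h(T)$.

(iii) $\nabla f(x_k)=g_k$ along the run. The difference $f-\frac12\xi^TA(w)\xi$ is supported in a fixed compact set and is $O(h)$ in $C^j$.

(iv) $f-F_S$ and $f-F_{S'}$ are constant on the balls of radius $\rho$ about $(w(0),0)$ and $(w(T),0)$ respectively.

The estimates are uniform over compact families of courses. For courses with constant $\phi,a,m$ and $A=A_S$ they are also uniform as $m\to\infty$.

The proof is in the Appendix.

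Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$, and put
$$\Psi(w,\xi)=\psi(w_1)\xi_2.$$
This term will supply the large gradients.

An *arc* is a smooth embedded curve $\Gamma$ from $P$ to $P'$ in the plane $\xi=0$ that is straight near its ends and lies within distance 7 of the origin. We fix a small end radius $\rho$ depending only on $\Gamma$. A steady state *sits at* a point of $\Gamma$ if that point is its center, $q_0,q_2$ are the tangent and left normal there, and $v,u$ are the $\xi$-axes.

A *link* of accuracy $(j,\delta)$ along $\Gamma$ consists of a run from a steady state $S$ sitting at $P$ to a steady state $S'$, and of a smooth function $f$, such that:

- **L1.** A rigid motion within $\delta$ of the identity takes $S'$ to a state sitting at $P'$. The values of $a$ and $\mu_2$ change by at most $\delta$.
- **L2.** All $x_k$ are within $\delta$ of $\Gamma$, $\ \|s_k\|\le\delta$, and $|g_{k+1}^Ts_k|\le\delta\|s_k\|^2$.
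- **L3.** $\nabla(f+\Psi)(x_k)=g_k$. With $a$ taken from $S$, the function $f-\frac a2\|\xi\|^2$ has $C^j$ norm at most $\delta$ on the ball of radius 10.
- **L4.** $f-F_S$ and $f-F_{S'}$ are constant on the balls of radius $\rho$ about $P$ and $P'$ respectively.

In the next three lemmas $\Gamma$, $j\ge3$ and $\delta>0$ are given, and $\theta>0$ is a sufficiently small threshold depending on them. The state $S$ sits at $P$, and primes refer to $S'$. In Lemmas 4.2 and 4.3 the arc lies in $|w_1|\ge2$, so $\Psi$ plays no role. All states in those two lemmas are regular, so the forcing terms play no role either.

**Lemma 4.2:** Let $c\le\theta$ and $m\ge1/\theta$.

(i) There is a link with $c'/c$ and $m'/m$ in $[1/2,2]$.

(ii) If $\Gamma$ is a segment and $0<c^*\le\theta$, there is a link with $c'\in[c^*/2,c^*]$ and $m'/m\in[1/2,2]$. For every sufficiently large $k$, depending on $S$ and $c^*$, its number of moves can be made to lie in $[k,k+2]$.

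**Proof:** Part (i) follows from Lemma 4.1 and (3.4), with unit speed, constant $\phi,a,m$, and $A=A_S$.

For (ii), consider courses along a unit segment with constant $\phi,a,m$, whose speed changes from 1 to a value $\varkappa\in[1/2,2]$. The substitution
$$(x,g,B,f)\mapsto(\ell x,\ \ell g,\ B,\ \ell^2f(\cdot/\ell))$$
preserves runs. Use it with $\ell=c^{1/(4j)}$. Lemma 4.1 then gives a *short run* of length about $\ell$, with $O(\ell/c)$ moves, that multiplies $c$ by $\varkappa(1+O(c/\ell))$. It changes the axes, $a$, $\mu_2$ and $\log m$ by $O(c/\ell)$. Its function differs from $\frac12\xi^TA_S\xi$ by $O(c\ell^{1-j})$ in $C^j$.

Let $\Gamma$ have length $4d$, and let $c_1<\min\{c,c^*\}/4$. Build the run in five parts.

1. Run steadily for a distance about $d$.
2. Lower $c$ into $[c_1/2,c_1]$ by short runs.
3. Make $2i$ steady moves, covering a distance at most $d$.
4. Raise $c$ into $[c^*/2,c^*]$ by short runs.
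5. Make pairs of steady moves until the center passes $P'$.

In parts 2 and 4 take $\varkappa=1/2$ and $\varkappa=2$ respectively, except in the last short run. The values of $c$ vary geometrically. So the sums of $\ell$, $c/\ell$ and $c^{1/2}$ over all short runs tend to zero with $\theta$, uniformly in $c_1$. This gives L1, L2 and the bound on $m'/m$.

Let $f_1,f_2,\dots$ be the functions of the successive pieces, where a steady piece has its function $F_S$. After constants are added, $f_l$ and $f_{l+1}$ agree on a ball of radius comparable to $\ell$ about their junction. They differ by $O(c\ell^{-j})$ in $C^j$. Let $\chi_l$ depend only on the coordinate along $\Gamma$ and rise from 0 to 1 in a slab about the junction. Take the width of the slab to be a small multiple of $\ell$, so that the iterates in it lie in that ball. Then
$$f=f_1+\sum_l\chi_l\,(f_{l+1}-f_l)$$
has the required gradients. Each term of the sum is $O(c\ell^{-2j})=O(c^{1/2})$ in $C^j$. This gives L3 and L4.

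Finally let $N(i)$ be the total number of moves. Increasing $i$ by one only translates part 4 forward, and it cannot lengthen part 5. So $N(i+1)\le N(i)+2$. Take $c_1=d/(3k)$. Then $N(0)=o(k)$ as $k\to\infty$. Since $\sigma$ is close to $5/2$, the largest admissible $i$ gives $N(i)\ge k$ for large $k$. Hence some $N(i)$ lies in $[k,k+2]$. Q.E.D.

The next lemma produces the large eigenvalue. By (3.6) and (4.1), turning $v$ changes $m^2$ at the rate $-4K\dot\phi$. We turn $v$ forward and back at two different values of $K$.

**Lemma 4.3:** Let $\Gamma$ be a segment, $m_0\ge1/\theta$ and $m^*>0$. There is $\tilde c>0$ such that, whenever $m\in[m_0,4m_0]$ and $c\le\tilde c$, there is a link with $m'\ge m^*$ and $c'\le2c$.

**Proof:** Identify the $w$-plane and the $\xi$-plane with $\mathbb C$. Choose the unit of length for $w$ smaller than $\delta/2$, and such that $\Gamma=[-T,T]$ with both end discs in $|\operatorname{Re}w|\ge1$. Constants may depend on this unit.

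Let $\Theta(t)$ be smooth, even and nondecreasing in $|t|$, with $\Theta=-2\pi N$ for $|t|\le1/4$ and $\Theta=0$ for $|t|\ge1/2$. Here $N$ is a positive integer. The double spiral
$$w(t)=te^{i\Theta(t)}$$
is regular. It is embedded because $|w(t)|=|t|$ and $w(-t)=-w(t)$.

Let $\chi:\mathbb R\to[-1,1]$ be smooth and odd, equal to 1 on $[-3/5,-1/5]$, and zero near 0 and for $|t|\ge1$. Let $a_0$ be the value of $a$ at $S$, and let $R>0$ be small. We impose
$$a=a_0+\chi\sqrt{R^2-b^2},\qquad2\phi=\Theta-\chi\arcsin(b/R).\tag{4.2}$$
For large $m$, equations (3.6) and (4.2) determine $a$, $b$ and $2\phi-\Theta$ as smooth functions of $\chi$ and $1/m$. The last two vanish at $1/m=0$. The condition $\dot m=-2b\dot\phi$ therefore becomes a differential equation of the form
$$\frac d{dt}m^2=-2\big[K(a_0+R\chi,\mu_2,0)+O(1/m)\big]\dot\Theta+O(1/m)\dot\chi,\tag{4.3}$$
with constants that depend on $R$ but not on $N$.

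Put $K_\pm=K(a_0\pm R,\mu_2,0)$, so that $K_+-K_-\ge4R$. As long as $m\ge m_0/2$, equation (4.3) shows the following.

- On $[-1/2,-1/4]$, $m^2$ increases by at least $4\pi N(K_+-O(1/m_0))$.
- On $[1/4,1/2]$, it decreases by at most $4\pi N(K_-+O(1/m_0))$.
- Elsewhere its total variation is $O(1/m_0)$.

So for $m_0$ large, independently of $N$, the solution exists on $[-T,T]$, stays above $m_0/2$, and satisfies
$$m(T)^2\ge RN.\tag{4.4}$$

We look for the field in the symmetric form $A(w)\xi=a_0\xi+\omega(w)\bar\xi$. The second condition in (4.1) reads
$$\omega(w(t))=e^{2i\phi}(a-a_0+ib)=:R\chi(t)e^{i\Theta(t)}+E(t).$$
By (4.2), $E=0$ wherever $\chi=\pm1$, and in particular for $1/5\le|t|\le3/5$. For all other $t$ we have $e^{i\Theta}=1$ and $\dot\Theta=0$. There $E$ is a smooth function of $\chi$ and $1/m$ that vanishes at $1/m=0$. By (4.3), $E$ and each of its derivatives are $O(1/m_0)$, uniformly in $N$. Extend $E$ by constants outside $[-T,T]$.

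Let $\chi_1$ be smooth, zero on $[1/4,1/2]$, and one outside $(1/5,3/5)$. Then
$$\omega(w)=R\,\chi(|w|)\frac w{|w|}+E(\operatorname{Re}w)\,\chi_1(|w|)$$
has the required values on the curve and equals $ib$ on each end disc. So we have a course, with $\phi=0$, $a=a_0$ and equal speeds at its two ends.

Choosing first $R$ and then $\theta$ small makes $\omega$ as small as we wish in $C^j$, *uniformly in $N$*. Now fix $N$ with $RN\ge4(m^*)^2$. The courses with initial value $m\in[m_0,4m_0]$ form a compact family. Lemma 4.1 and (4.4) give the link for all small $c$. Q.E.D.

**Lemma 4.4:** Let $\Gamma$ be a segment parallel to the $w_1$-axis that joins the lines $w_1=-2$ and $w_1=2$, in either direction. For each $0<c^*\le\theta$ there is $m^*$ with the following property. If $c\in[c^*/2,c^*]$ and $m\ge m^*$, there is a link with at most $4/c^*$ moves, with $c'/c$ and $m'/m$ in $[1/2,2]$, and with
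$$1/2\le\max_k\|g_k\|\le2.$$
The inner iterations return its steps whenever its forcing terms are at most $c^*/20$.

**Proof:** Fix $c^*$ and let $\eta\to0$. Constants may depend on $c^*$, and the number of moves is bounded. Let $(\bar x_k,\bar g_k)$ be the steady run from $S$, and let $\psi_k$ be the value of $\psi$ at $\bar x_k$. Let $k_0$ be the last index before this run enters $|w_1|\le1$, and $k_1$ the first index after it leaves. In this proof the eigenvector $q_3$ is always oriented close to $u$.

Follow the steady run up to $k_0$. For $k_0<k<k_1$ we arrange by induction that
$$q_3^Tg_k=\psi_k+\sqrt\eta,\tag{4.5}$$
while the point, the eigenvalues, the eigenvectors and the other three components of the gradient stay within $O(\eta)$ of the steady ones.

Such a state has $|\zeta_3|\ge1/2$, and so has the state at $k_0$. By (3.1), its step is $\bar x_{k+1}-\bar x_k+O(\eta)$ and $r=\bar g_{k+1}+O(\eta)$. Use the control $z=\tau q_3$ with $\tau$ in a large fixed interval. In the eigenbasis, the correction to $B$ is bounded and is confined to the last row and column, and its last diagonal entry is $O(\eta)$. Since $\mu_3$ is of order $1/\eta$, it changes the eigenvalues and eigenvectors by $O(\eta)$. Moreover
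$$g_+=r+c\|\hat p\|^2\tau q_3+O(\eta).$$
The intermediate value theorem gives a $\tau$ for which (4.5) holds at $k+1$.

In the move that arrives at $k_1$, choose $\tau$ instead so that the last component of $g_+$ is $\pm c_+\gamma_3^+$, with the sign it has in the steady run. This is possible because that target is continuous in $\tau$ and is $O(\eta)$. The new state is regular, with $\mu_0$ and $\zeta_i-1$ of order $\eta$. Reset it, and continue steadily to an even index near $P'$.

Along this run $\xi_2=O(\eta)$. Hence $g_k=\nabla(F_S+\Psi)(x_k)+O(\sqrt\eta)$, and $g_{k+1}^Ts_k=O(\eta)$ by (3.4). Up to a constant, $F_{S'}-F_S=O(\eta)$ on bounded sets. Blend $F_S$ into $F_{S'}$ by a fixed cutoff placed after the reset. Remove the remaining gradient errors by bump functions in disjoint balls about the iterates. These changes are $O(\sqrt\eta)$ in $C^j$, so L1–L4 hold for small $\eta$.

The bounds on $\|g_k\|$ follow from (4.5). They give $\nu_k\|g_k\|\le c^*/10<c/2$ at every state of the run, as Lemma 3.1 requires. Q.E.D.

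## 5. The Counterexample

Assume that (1.3) fails. This means:

**(N)** For every $M$ and every $\nu>0$ there are arbitrarily large $k$ with $\nu_k,\dots,\nu_{k+M}\le\nu$.

We first reach a steady state from $B_0=\beta_0I$. At finitely many distinct points the gradients may be chosen freely.

**Lemma 5.1:** For every $\theta>0$ one can choose finitely many gradients so that the method, with unit steps, reaches a steady state at which $|a-1|$, $|\mu_2-5|$, $1/m$ and $c$ are at most $\theta$. The earlier points are distinct, lie within $\theta$ of its center, and do not belong to its steady run.

**Proof:** Fix a steady pair $(g^*,B^*)$ with $a=1$, $\mu_2=5$ and $m>2/\theta$. Let $q_0$ be its null vector, and put $e_5=-g^*/\|g^*\|$. As in (3.2), $B^*\succeq\frac13I$ on $e_5^\perp$. So $\hat B=B^*-\kappa_5e_5e_5^T\succ\frac14I$ for some $\kappa_5<0$.

Write $\hat B=B_0+\sum_{i\le4}\kappa_ie_ie_i^T$ with orthonormal $e_1,\dots,e_4$, and put $B^{(l)}=B_0+\sum_{i\le l}\kappa_ie_ie_i^T$. Then $B^{(l)}\succ\frac14I$ for $l\le4$, and $B^{(5)}=B^*$. None of $e_1,\dots,e_4$ is parallel to $q_0$, because $\hat Bq_0$ is a nonzero multiple of $e_5$.

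By (N) there is a block of nine forcing terms as small as we wish. To wait for it, let $g_0$ be a small multiple of $e_1$, and let each new gradient be a very small positive multiple of the last. Each system is then solved exactly by one inner iteration, and the matrix stays as close to $B_0$ as we wish.

Within the block, a system with matrix near $B^{(l)}$, $l\le4$, is solved with arbitrarily small relative error. For $i=1,\dots,5$, skipping any $i$ with $\kappa_i=0$, choose two gradients in turn.

1. Take the gradient $-\tau_iB^{(i-1)}e_i$, with $\tau_i>0$ much smaller than the preceding step. The matrix hardly changes, and the next step is $s=\tau_i(e_i+o(1))$.
2. Take the gradient $\tau_i\kappa_ie_i$. The matrix becomes $B^{(i)}+o(1)$. If $i\le4$, the next step is $s'=-\tau_i(\kappa_ie_i/(\beta_0+\kappa_i)+o(1))$.

The terms $o(1)$ can be made as small as we wish. At the end the gradient is a small positive multiple of $g^*$ and the matrix is arbitrarily close to $B^*$. A reset gives the steady state.

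For $i\le4$ the vectors $s$, $s'$ and $s+s'$ are close to nonzero multiples of $\tau_ie_i$. All later points, including those of the steady run, lie within $o(\tau_i)$ of a ray from the end of $s'$ with direction close to $q_0$. So the starting points of $s$ and $s'$ are not visited again. The same argument applies to the waiting steps. From the step for $i=5$ onward, every step has a positive component along $q_0$. Q.E.D.

**Proof of Theorem 1.1(b):**

*The route.* On the line $w_2=0$ take the segments $[-5,-4]$, $[-4,-3]$, $[-3,-2]$ and $[-2,2]$. Add a fifth arc that continues to $w_1=6$, turns, and ends at $w_1=5$ on the line $w_2=1/2$. Repeat this group of five arcs on the lines $w_2=1-2^{-l}$, in alternating directions. We obtain arcs $\Gamma_1,\Gamma_2,\dots$ that form a simple curve.

Let $Z_i$ be the closure of $\bigcup_{l>i}\Gamma_l$. It meets $\Gamma_1\cup\dots\cup\Gamma_i$ only at the end of $\Gamma_i$. Let $D_i$ be a small open ball in $\mathbb R^4$ about that point, disjoint from $Z_{i+1}$, with radius at most a quarter of the end radii of $\Gamma_i$ and $\Gamma_{i+1}$. Choose compact neighborhoods $N_i$ of $\Gamma_i$ with $N_i\cap Z_i\subset D_i$. Choose smooth $\chi_i$ that vanish near $(N_1\cup\dots\cup N_i)\setminus D_i$ and equal 1 near $Z_i\setminus D_i$.

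All of this is fixed before the run is built. We now fix numbers $\delta_i$ that decrease fast enough for the requirements stated below. Along $\Gamma_i$ we use a link of accuracy $(i+2,\delta_i)$. After each link we change coordinates by the rigid motion in L1, so that its last state sits at the start of the next arc. We take $\sum\delta_i$ small, so $(a,\mu_2)$ stays in its disc.

*The run.* Let $\theta$ be a common threshold for the five arcs of one group, and let $\theta'\le\theta/2$ be one for the next group. Suppose that the group is entered with $c\le\theta$ and $m\ge2/\theta$. Lemma 5.1 provides this for the first group.

Put $c^*=\theta'/4$, and take $m^*\ge8/\theta'$ from Lemma 4.4. Take $\tilde c\le\theta/2$ from Lemma 4.3, with $m_0=m/2$ and target $2m^*$. The five links are as follows.

1. By Lemma 4.2(ii), make $c\le\tilde c$.
2. By Lemma 4.3, make $m\ge2m^*$.
3. By Lemma 4.2(ii), bring $c$ into $[c^*/2,c^*]$, keeping $m\ge m^*$. By (N), the number of moves can be chosen so that the next $\lceil4/c^*\rceil$ forcing terms are at most $c^*/20$.
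4. Cross the strip by Lemma 4.4.
5. Turn by Lemma 4.2(i).

At the end $c\le\theta'$ and $m\ge2/\theta'$, so the induction continues. Every step is the one returned by the inner iterations, and every matrix is the PSB update of the preceding one. The matrices are unbounded, and each group contains a gradient of norm at least $1/2$.

*The function.* Let $f_i$ be the function $f+\Psi$ of link $i$. Both $f_i$ and $\chi_i$ are read in the coordinates of that link. By L4, after constants are added, $f_{i+1}=f_i$ on the ball $2D_i$ of twice the radius. By L1 and L3,
$$\|f_{i+1}-f_i\|_{C^{i+2}}\le C_i\delta_i$$
on a fixed ball of radius 9, where $C_i$ depends only on $i$ and $\psi$. We choose the $\delta_i$ so that the $i$th term of the sum in
$$f=f_1+\sum_{i\ge1}\chi_i\,(f_{i+1}-f_i)\tag{5.1}$$
has $C^{i+2}$ norm at most $2^{-i}$. Then $f$ is $C^\infty$ on this ball. Its third derivatives are bounded by a constant that depends only on $\psi$.

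Let $x_k$ be a point of link $l$. In the coordinates of link $i$, its distance from $\Gamma_l$ is at most a constant times $\sum_{r\ge\min\{i,l\}}\delta_r$. If the $\delta_i$ decrease fast enough, this has two consequences.

- For $i\ge l$, the point lies in $N_l$. So it lies in $2D_i$, or $\chi_i=0$ near it.
- For $i<l$, the point lies in $2D_i$, or $\chi_i=1$ near it.

The differentiated series (5.1) therefore telescopes at $x_k$, and $\nabla f(x_k)=\nabla f_l(x_k)=g_k$.

*The line search.* The trapezoidal rule and L2 give
$$f(x_{k+1})-f(x_k)=\tfrac12(g_k+g_{k+1})^Ts_k+O(\|s_k\|^3)=\tfrac12g_k^Ts_k+O(\delta_l)\|s_k\|^2.\tag{5.2}$$
By Lemma 3.1, $-g_k^Ts_k\ge\|s_k\|^2/3$. Since $\alpha<1/2$, every unit step in the links is accepted if $\delta_1$ is small.

The finitely many earlier points from Lemma 5.1 lie in a small ball that the links meet only in their first steady run. So we can alter $f$ in disjoint balls about these points without touching any later iterate. Give them their prescribed gradients. Working backward, give them function values so large that their unit steps are accepted.

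Finally, alter $f$ outside the ball of radius 8 so that it is smooth on $\mathbb R^4$ and equals $\|x\|^2$ for large $x$. Then its level sets are bounded, and the method generates the constructed sequence. Q.E.D.

## 6. Applications

Forcing terms often depend on the gradient. Dembo and Steihaug [4] use a rule of the form $\min\{1/k,\|g_k\|^t\}$, while [12] uses $\min\{1/2,\|g_k\|^{1/2}\}$. With PSB matrices these rules have different global behavior.

**Corollary 6.1:** Let $t>0$, and consider the method of Section 1.

(i) If $\nu_k=\min\{1/2,\|g_k\|^t\}$ and $f$ satisfies (H), then $g_k\to0$ and $\nu_k\to0$.

(ii) If $\nu_k=\min\{1/(k+2),\|g_k\|^t\}$, then the conclusion of Theorem 1.1(b) holds.

**Proof:** Part (i) follows from (1.2) and Theorem 2.2. For (ii), the construction uses only upper bounds on the forcing terms, and the bounds $1/(k+2)$ satisfy (N). Q.E.D.

The failure is not caused by inaccurate line searches. By L2 and (5.2), the example has
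$$\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\to0,\qquad\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}\to\frac12.$$
So all but finitely many of its steps satisfy the strong Wolfe conditions, for any curvature constant.

Adding a sum of squares in further variables, started at zero, extends the example to every $n\ge4$. We have not decided whether (1.3) is necessary for $n=2$ or $n=3$.

## Appendix

We prove Lemma 4.1. The expansion in Step 3 follows the classical treatment of global discretization errors [7]. Correcting gradients by disjoint bump functions, as in Step 4, is a standard device that is also used in [10]. We prolong the course a little beyond both ends at constant speed.

**Step 1: The recurrence.** Let $Y,Z_1,Z_2,Z_3$ be smooth functions of $t$, to be chosen in Step 2. In move $k$ take $z_i=hZ_i(kh)$ for $i=1,2,3$, in the notation of Lemma 3.2. Determine $z_0$ so that $\mu_0$ changes from $hY(kh)$ to $hY(kh+h)$. The first order change of $\mu_0$ is $2\sigma z_0$. So $z_0$ is a smooth function of the state, $kh$ and $h$, and it is $O(h^2)$.

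Let $J(w,\xi)=(w,-\xi)$, and apply $J^k$ to the $k$th state. Write the matrix of eigenvectors of this reflected state as $e^XQ$. Here columns 0 and 2 of $Q$ lie in the $w$-plane, columns 1 and 3 lie in the $\xi$-plane, and $X$ is small and skew with $JXJ=-X$. With $\eta_0$ the initial value of $\eta$, use the coordinates
$$U=\big(w,\ \text{the two angles of }Q,\ \mu_1,\ \mu_2,\ \log(\eta/\eta_0),\ \log(c/h)\big),$$
$$V=(\xi,\ X,\ \log\zeta_1,\ \log\zeta_2,\ \log\zeta_3).$$
By (3.5), at $h=0$ a move followed by $J$ sends $(U,V)$ to $(U,-V)$. Lemma 3.2(i) therefore gives smooth functions $\mathcal F,\mathcal G$ with
$$U_{k+1}=U_k+h\mathcal F(U_k,V_k,kh,h),\qquad V_{k+1}=-V_k+h\mathcal G(U_k,V_k,kh,h).\tag{A.1}$$

**Step 2: The controls.** At $V=0$ and $h=0$ we have $\hat p=\sigma q_0+2\beta v$. To first order, the eigenvalues and $Q$ are affected only by the diagonal blocks of $B_+-B$ for the splitting $(w,\xi)$. With $Z=Z_1q_1+\eta Z_3q_3$, the equation $\dot U=\mathcal F(U,0,t,0)$ thus reads
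$$\dot w=(c/h)\sigma q_0,\qquad\dot q_0=-\sigma Z_2q_2/\mu_2,\qquad\dot\mu_2=0,\qquad\dot C=2\beta(Zv^T+vZ^T),$$
$$\frac d{dt}\log(c/h)=-\sigma Y+\text{a linear form in }Z_1,Z_2,Z_3.$$
Here $C$ is the restriction of $B$ to the $\xi$-plane, in fixed coordinates.

The matrices $Zv^T+vZ^T$ are exactly the symmetric matrices whose quadratic form vanishes at $u$. Along the course, $u^T\dot Cu=\dot m+2b\dot\phi=0$ by (4.1). So we can choose $Z_1,Z_3$ to produce $\dot C$, then $Z_2$ to produce the curvature of the curve, and then $Y$ to produce its speed. The course becomes a solution $U^0(t)$. All four functions vanish on the end segments.

**Step 3: The expansion.** Fix $N\ge j$. We seek
$$\bar U=\sum_{i=0}^Nh^iU^i(t),\qquad\bar V=\sum_{i=1}^Nh^iV^i(t)$$
that satisfy (A.1) up to $O(h^{N+1})$, with $t$ and $t+h$ in place of the indices $k$ and $k+1$.

The coefficient of $h^i$ in the second equation expresses $2V^i$ through terms of lower index and their derivatives. The coefficient of $h^{i+1}$ in the first is then a linear differential equation for $U^i$, $i\ge1$. We solve it with $U^i(0)=0$. This determines smooth coefficients on the whole interval.

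On the first end segment the steady run solves (A.1) exactly and is linear in $h$, so the expansion reproduces it. The error $e_k$ between $(U_k,V_k)$ and $(\bar U,\bar V)(kh,h)$ therefore satisfies $e_0=0$ and
$$e_{k+1}\le(1+O(h))e_k+O(h^{N+1}).$$
Hence $e_k=O(h^N)$ for $kh\le T+O(h)$.

On the last end segment, consider the steady run with $X=0$, with center in the $w$-plane, and with $U=\bar U(T,h)$ at time $T$. Call its state $\bar S$. It gives an exact solution of (A.1) that is smooth in $t$ and $h$. Its Taylor coefficients in $h$ obey the same recursion, with the same values of the $U^i$ at $T$. So it agrees with $(\bar U,\bar V)$ up to $O(h^{N+1})$ on that segment.

In particular, the true run has $\mu_0=0$ and $\zeta_i=1+O(h^N)$ just after it enters the last end disc. Reset it there, which costs a control $O(h^N)$. Continue with zero controls to an even index within 2 of $T/h$, and call the last state $S'$. The bound $e_k=O(h^N)$ persists. This proves (i) and (ii). It also shows that $F_{S'}-F_{\bar S}$ is a constant plus $O(h^N)$ on bounded sets, with all derivatives.

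**Step 4: The function.** The expansion describes a point $(W,h\Xi)$ and a gradient $h(G_w,G_\xi)$, where $W,\Xi,G_w,G_\xi$ are smooth in $(t,h)$. At $h=0$,
$$W=w(t),\qquad\Xi=-(c/h)\beta v\ne0,\qquad G_\xi=C\Xi=A(w(t))\Xi,$$
by (4.1). So there is a smooth symmetric matrix $H(t,h)=O(h)$ with $(A(W)+H)\Xi=G_\xi$.

In a thin tube about the embedded curve $W(\cdot,h)$, of width independent of $h$, use $t$ and the signed distance $y$ as coordinates. Put
$$\hat f=\tfrac12\xi^T\big(A(w)+H(t,h)\big)\xi+\varphi_0(t,h)+y\,\varphi_1(t,h).$$
Choose $\partial_t\varphi_0$ and $\varphi_1$ so that $\nabla_w\hat f=hG_w$ at $(W,h\Xi)$, and let $\varphi_0(0,h)=0$. Then $H,\varphi_0,\varphi_1$ are $O(h)$, together with all their $t$-derivatives. Cut off these terms outside the tube and for large $\|\xi\|$, keeping $\hat f$ even in $\xi$. By evenness and Step 3, $\nabla\hat f(x_k)=g_k+O(h^N)$ for both parities of $k$.

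On the last end segment the gradients of $\hat f$ and $F_{\bar S}$ agree up to $O(h^N)$ along the curve $(W,h\Xi)$. After a constant is added, so do their values. Both functions are even in $\xi$, so the same holds along the mirror curve. Hence $\hat f$ and $F_{S'}+\text{const}$ agree to $O(h^N)$, in value and gradient, at the iterates there. On the ball of radius $3\rho$ about the endpoint they differ by $O(h)$ in $C^j$.

Blend the two functions by a fixed cutoff, so that the result is $F_{S'}+\text{const}$ within distance $2\rho$ of the endpoint and $\hat f$ beyond distance $3\rho$. Do the same with $F_S$ at the first endpoint. The gradient errors $E_k$ are still $O(h^N)$, and they vanish in the two balls of radius $2\rho$.

Since the curve is embedded and regular, the iterates are more than $2dh$ apart for some fixed $d>0$. Let $\chi$ be a smooth function supported in the unit ball and equal to 1 near 0. Adding
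$$\sum_k\chi\Big(\frac{x-x_k}{dh}\Big)E_k^T(x-x_k)$$
removes the errors. This sum is $O(h^{N+1-j})=O(h)$ in $C^j$, which proves (iii) and (iv).

All constants depend only on bounds for finitely many derivatives of the data, on the end radius, and on the embedding of the curve. So they are uniform over compact families. If $\phi,a,m$ are constant, then $Z_1=Z_3=0$, and by Lemma 3.2(i) all the data are smooth in $\eta_0$ up to $\eta_0=0$. This gives uniformity as $m\to\infty$. Q.E.D.
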